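# The Price of Nearly Exact Safety for Safe Zones of Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe zone of a Markov chain is a set of states that contains all but a $\rho$ fraction of its trajectories. Cohen, Mansour and Moshkovitz learn a zone within a factor of about $2$ in both size and escape probability, and ask whether these factors can be improved. We study the case where the escape probability may exceed $\rho$ only by a factor $1+\epsilon$, for which the best known size factor is $1+1/\epsilon$. Under the Small-Set Expansion Hypothesis, we show that the optimal size factor is
$$\frac1\epsilon\cdot\exp\Big(-\Theta\big(\sqrt{\ln(1/\epsilon)}\big)\Big).$$
The lower bound holds even when the chain is known. The matching algorithm is unconditional, uses only sampled trajectories, and works for every horizon.

## 1 Introduction

A fixed policy in a finite-horizon Markov decision process (MDP) induces a Markov chain. Cohen, Mansour and Moshkovitz [3] proposed summarizing the policy by a *safe zone*, a small set of states that a random trajectory rarely leaves. They proved that finding the smallest zone with escape probability $\rho$ is NP-hard. They also gave a learning algorithm that roughly doubles both the size and the escape probability, and left the limits of approximation open.

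The two factors play different roles. In the autonomous driving example of [3], the size of a zone is the cost of installing roadside sensors, while $\rho$ is the fraction of commutes left unprotected. If a regulator fixes $\rho$, doubling it is not an option. This raises the question of how many states an efficient algorithm needs in order to reach escape probability $(1+\epsilon)\rho$.

Linear programming achieves $1+1/\epsilon$ times the optimal size, for any distribution of trajectories [5]. We show that for Markov chains the exponent of $1/\epsilon$ is optimal, and yet the bound can be improved by more than any power of $\log(1/\epsilon)$.

**Contribution:** Section 2 defines the problem, and Section 3 recovers the factor $O(1/\epsilon)$. Section 4 gives a lower bound of $\Omega(\epsilon^{-1}e^{-2\sqrt{\ln(1/\epsilon)}})$. It also shows that for mixtures of policies, where the Markov property fails, the factor $1+1/\epsilon$ cannot be improved at all. Section 5 gives a learning algorithm with size factor $O(\epsilon^{-1}e^{-c\sqrt{\ln(1/\epsilon)}})$, for an absolute constant $c>0$. The full proofs for Sections 4 and 5 are in the appendix.

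### 1.1 Related Work

**Bi-criteria approximation.** Gollapudi et al. [5] obtain the trade-off $(1+\epsilon,1+1/\epsilon)$ for arbitrary weighted hypergraphs. Hayrapetyan et al. [7] obtained it earlier for unbalanced cuts. To our knowledge, no better size factor has been published for Markov chains. The hardness results of [3, 5] concern exact optimization. A related problem in verification is that of minimal critical subsystems [15].

**Small-set expansion.** Our reduction follows Raghavendra, Steurer and Tulsiani [13], who use noisy collections of vertices to make a small-set expander behave like Gaussian space. The closest hardness results are those of Manurangsi [8, Lemma 4] for hypergraph bisection and of Ghoshal and Lee [4] for densest subhypergraph. The graph case of [4] can be read as a chain of horizon two, and it gives a size factor of roughly $\epsilon^{-1/2}$. Larger hyperedges are not in general the trajectories of a Markov chain, and our results show that this distinction matters.

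**Hypercontractivity.** In place of the invariance principle used in [13], we combine Gross's semigroup argument [6] with Wu's inequality for Poisson measures [16]. The reverse form of hypercontractivity goes back to Borell [2]. Hypercontractivity fails on Poisson space in general; see [9] for a different restricted version.

**Gaussian rounding.** Rounding a semidefinite program (SDP) by Gaussian thresholds, with a spreading constraint to control the size, is used for small-set expansion in [1, 12]. The new difficulty here is to retain entire trajectories of a non-reversible chain, with a loss that does not depend on the horizon. Our algorithm also uses the sampling rule of [3] and a standard simulation argument [10].

## 2 The Safe Zone Problem

A Markov chain $\langle\mathcal S,P,s_0\rangle$ with horizon $H$ generates a trajectory $\tau=(s_0,\dots,s_H)$, which we also view as a set. The *escape probability* of $F\subseteq\mathcal S$ is $\Delta(F)=\Pr[\tau\not\subseteq F]$. The set $F$ is *$\rho$-safe* if $\Delta(F)\le\rho$. For $\rho\in(0,1)$, let $F^*$ be a smallest $\rho$-safe set and let $k^*=|F^*|$. We write $L=\ln(1/\epsilon)$ throughout.

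**Definition 2.1.** An *$(\alpha,\beta)$-approximation* is a set $F$ with $\Delta(F)\le\alpha\rho$ and $|F|\le\beta k^*$.

### 2.1 A Note on the Hardness Assumption

We identify a regular weighted graph on a vertex set $V$ with its random-walk matrix $G$, which is symmetric and stochastic. The expansion of $S\subseteq V$ is $\Phi(S)=1-\frac1{|S|}\sum_{v,v'\in S}G(v,v')$. We use the Small-Set Expansion Hypothesis of Raghavendra and Steurer [11] in the following equivalent form [13, Appendix A.2].

**Hypothesis (SSEH).** For all $\eta>0$ and $M\ge1$ there is $\delta>0$ such that the following two cases are NP-hard to distinguish.

- YES: some $S$ with $|S|=\delta|V|$ has $\Phi(S)\le\eta$.
- NO: every $S$ with $\delta|V|/M\le|S|\le M\delta|V|$ has $\Phi(S)\ge1-\eta$.

We always take $\eta=M^{-2}$.

### 2.2 A Note on Mixed Policies

The framework of [3] also allows a *mixed policy*, which draws one policy from an ensemble and follows it. If the draw is made once per trajectory, the observed states need not form a Markov chain. The algorithms of [3, 5] still apply, since they do not use the Markov property. We consider mixed policies only in Theorem 4.3.

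### 2.3 Summary of Contributions

The table lists size factors for escape probability $(1+\epsilon)\rho$. The lower bounds assume SSEH, and apply to randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

| Trajectories | Upper bound | Lower bound |
|---|---|---|
| Markov chain | $O(\epsilon^{-1}e^{-c\sqrt L})$ (Theorem 5.2) | $\Omega(\epsilon^{-1}e^{-2\sqrt L})$ (Theorem 4.2) |
| Mixed policy | $1+1/\epsilon$, up to sampling error [5] | every constant below $1+1/\epsilon$ (Theorem 4.3) |

## 3 A Gentle Start

We begin with the sampling rule of [3], run for a fixed number of rounds. Start with $U=\{s_0\}$. In each round, sample a trajectory $\tau$, and if $\tau\not\subseteq U$, add its states to $U$ with probability $1/|\tau\setminus U|$. The next lemma adapts the accounting of [3].

**Lemma 3.1.** Let $k\ge k^*$ and $\epsilon\in(0,1)$. After $N=\lceil10k/(\epsilon\rho)\rceil$ rounds, with probability at least $0.8$,
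$$|U|\le111k/\epsilon\qquad\text{and}\qquad\Delta(F^*\cap U)\le(1+\epsilon)\rho.$$

*Proof.* A trajectory that escapes $U$ adds exactly one state in expectation. So in expectation a round adds at most $\rho$ states outside $F^*$, and at least $\Pr_\tau[\tau\subseteq F^*,\tau\not\subseteq U]$ states inside $F^*$. This probability only decreases as $U$ grows, and at most $k$ states of $F^*$ are ever added. Hence its expected final value is at most $k/N\le\epsilon\rho/10$. Also, $\mathbb E|U\setminus F^*|\le\rho N$. Apply Markov's inequality to both quantities. ∎

**What remains to be done.** The set $U$ already achieves size factor $O(1/\epsilon)$. To improve on it, we have to discard most of $U$ while keeping about an $\epsilon$ fraction of certain trajectories intact. Keeping each state independently with probability $p$ may preserve only a $p^H$ fraction, which is useless for long horizons. The next two sections show, in effect, that the best efficient choice has $p=e^{-\Theta(\sqrt L)}$.

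## 4 Lower Bound for Detecting Safe Zones

Fix an instance $G$ of small-set expansion and put $a=1/(\delta|V|)$. A *configuration* $x\in\mathbb Z_{\ge0}^V$ places $x_v$ particles on each vertex $v$. For an *intensity* $w\ge 0$, let $\Pi_w$ be the law under which the $x_v$ are independent Poisson variables of mean $wa$. Thus a set of $\delta|V|$ vertices holds $w$ particles on average. Write $\|f\|_{p,w}=(\mathbb E_{\Pi_w}f^p)^{1/p}$ for $f\ge0$ and $p>0$.

For $w<w'$, a *growth step* moves each particle independently by one step of $G$, and then adds an independent configuration drawn from $\Pi_{w'-w}$. It maps $\Pi_w$ to $\Pi_{w'}$. Let $J_{w,w'}f(y)$ be the expected value of $f$ after a growth step from $y$.

**The chain.** Set
$$d=2\sqrt L+1,\qquad \ell=\lceil d^2\rceil,\qquad u=d/\ell,\qquad w_i=8\epsilon e^{iu}\quad(0\le i\le\ell).$$
Draw $X_0\sim\Pi_{w_0}$. From $X_0$, generate two conditionally independent sequences $X_1,\dots,X_\ell$ and $X_{-1},\dots,X_{-\ell}$ by growth steps through the intensities $w_1,\dots,w_\ell$.

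Read from left to right, $X_{-\ell},\dots,X_\ell$ is a Markov chain whose population first shrinks and then grows. A step in its first half keeps each particle with probability $e^{-u}$ and moves the survivors by $G$. We represent layer $i$ by about $N/w_{|i|}$ states, for a large integer $N$, by copying each configuration in proportion to its probability.

### 4.1 Analysis of the Reduction

The main ingredient is that, in the NO case, a growth step nearly satisfies the hypercontractive inequalities of Gaussian space.

**Lemma 4.1.** Fix $0<w<w'$, $\gamma>0$ and $p,q\in(0,\infty)\setminus\{1\}$ with $w(q-1)=w'(p-1)$. If $M$ is large enough in terms of these constants, then in the NO case every $f:\mathbb Z_{\ge0}^V\to[0,1]$ satisfies
$$\|J_{w,w'}f\|_{q,w}\le\|f\|_{p,w'}+\gamma\quad\text{if }p>1,$$
$$\|J_{w,w'}f\|_{q,w}\ge\|f\|_{p,w'}-\gamma\quad\text{if }p<1.$$

The first inequality gives our main lower bound. The second gives the bound for mixed policies.

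**Theorem 4.2 (main lower bound).** Assume SSEH, and fix rationals $\epsilon\in(0,1/16]$ and $\rho\in(0,1/2]$. It is NP-hard to find a
$$\Big(1+\epsilon,\ \frac{1}{33\epsilon}\,e^{-2\sqrt{\ln(1/\epsilon)}}\Big)\text{-approximation},$$
even for an explicitly given Markov chain of horizon $O(\log(1/\epsilon))$.

**Theorem 4.3.** Assume SSEH, and fix rationals $\epsilon>0$, $1\le\beta<1+1/\epsilon$ and $0<\rho\le1/(2+2\epsilon)$. For some constant horizon, it is NP-hard to find a $(1+\epsilon,\beta)$-approximation for an explicitly given mixed policy.

In particular, for mixed policies the two factors of $2$ in [3] cannot both be lowered.

### 4.2 Proof Technique

In the YES case, take all configurations that have a particle in the non-expanding set $S$. This costs about $N$ states per layer. A particle of $X_0$ that lies in $S$ is likely to remain there in both directions, so the zone contains an $\Omega(\epsilon)$ fraction of the trajectories.

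In the NO case, suppose a zone uses $N/w_\ell$ states per layer. It then holds an $e^{-(d-|i|u)}$ fraction of layer $i$. By Lemma 4.1, a layer of which the zone holds a fraction $m$ contributes a factor of about $m^{u/4}$ to the probability of staying inside. The product over all layers is about $e^{-d^2/4}$, which drops below $\epsilon$ at $d\approx2\sqrt L$. The ratio between the two sizes is of order $1/w_\ell=e^{-d}/(8\epsilon)$.

## 5 Algorithm for Nearly Exact Safety

By Lemma 3.1 we may restrict attention to $O(k^*/\epsilon)$ states, whose transitions we can then learn. So assume for now that we know a chain on $U\cup\{\bot\}$, where $|U|=n$ and the absorbing state $\bot$ stands for having left $U$. Assume also that some $\rho$-safe set $F^\circ\subseteq U$ has at most $k$ states.

A *node* is a pair $(s,t)$ with $0\le t\le H$. The SDP has a vector $b_x$ for each node $x$, with $b_{(\bot,t)}=0$. Write $v_s=b_{(s,H)}$. The constraints, for all nodes $(s,t)$ and $y$, are:

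- **(S1)** $0\le\langle b_{(s,t)},b_y\rangle\le\langle b_{(s,t)},v_s\rangle$.
- **(S2)** $\langle b_y,b_{(s,t)}\rangle\le\sum_{s'}P(s,s')\langle b_y,b_{(s',t+1)}\rangle$ for $t<H$.
- **(S3)** $\langle b_y,b_{(s,t)}\rangle\le\langle b_y,b_{(s,t+1)}\rangle$ for $t<H$.
- **(S4)** $\|v_{s_0}\|^2=1$ and $\langle v_{s_0},b_{(s_0,0)}\rangle\ge1-\rho$.
- **(S5)** $\sum_s\|v_s\|^2\le k$ and $\|\sum_sv_s\|^2\le k^2$.

The program has a one-dimensional solution. Take $b_{(s,t)}$ to be the probability that the chain started at $s$ lies in $F^\circ$ at all times $0,\dots,H-t$. Then $v_s$ is the indicator of $s\in F^\circ$.

For absolute constants $c$ and $C_0$ fixed in Appendix B, set
$$T=c\sqrt L,\qquad\mu=\epsilon e^T,\qquad\nu=\frac{\epsilon^2}{64\mu},\qquad\kappa=C_0\sqrt T,\qquad\theta=\kappa+\sqrt{2T}+1.$$

> **Algorithm 1: Pruning**
> 1. Solve the SDP, and let $A=\{s:\|v_s\|^2\ge\mu\}$.
> 2. If $\Delta(A)\le(1+\epsilon)\rho$, return $A$.
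> 3. Repeat $\lceil10/\sqrt\epsilon\rceil$ times:
>    - Draw a standard Gaussian vector $g$.
>    - Form $F_g$ by adding to $A$ every state $s$ that has a node $x=(s,t)$ with $\|b_x\|^2\ge\nu$ and $\langle g,b_x\rangle\ge\theta\|b_x\|$.
>    - If $\Delta(F_g)\le\rho$ and $|F_g|\le e^{-T}(n+2k/\epsilon)$, return $F_g$.

The escape probabilities are computed by dynamic programming, as in [3].

### 5.1 Algorithm Analysis

**Theorem 5.1.** There is an absolute constant $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, Algorithm 1 returns with probability at least $0.99$ a $(1+\epsilon)\rho$-safe subset of $U$ of size at most $e^{-T}(n+2k/\epsilon)$.

Together with Lemma 3.1, this gives the matching upper bound.

**Theorem 5.2 (main upper bound).** There are absolute constants $c,C>0$ and an algorithm with the following guarantee. Given $\rho,\epsilon\in(0,1)$ and sampled trajectories of an unknown Markov chain, with probability at least $0.99$ it returns a
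$$\Big(1+\epsilon,\ \frac C\epsilon\,e^{-c\sqrt{\ln(1/\epsilon)}}\Big)\text{-approximation}$$
using $\mathrm{poly}(k^*,H,1/\rho,1/\epsilon)$ samples and time. It does not need to know $k^*$.

### 5.2 Proof Technique

**Escape probability.** If Step 2 fails, it suffices to capture a $\mu=\epsilon^{1-o(1)}$ fraction of the trajectories that escape $A$. By (S2), whenever the vector $b_x$ moves along a trajectory, its squared norm grows in expectation. Outside $A$, the relevant squared norms lie between $\nu$ and $\mu$, a ratio of only $e^{O(T)}$.

We deduce that an $e^{-O(T^2)}$ fraction of the escaping trajectories split into $O(T)$ phases, where the vectors of each phase lie in a narrow cone and have small covering numbers. The rounding keeps one phase with probability $e^{-O(T)}$, and all of them with probability $e^{-O(T^2)}$. For $T=c\sqrt L$ with $c$ small, the expected captured fraction is at least $\sqrt\epsilon$, which is more than we need.

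**Set size.** A state has $H+1$ vectors, but (S3) shows that they have small covering numbers. So each state outside $A$ is kept with probability at most $e^{-T}$. Constraint (S5) makes a much larger total unlikely.

## 6 Discussion and Open Problems

Under SSEH, we have determined the size factor for nearly exact safety up to the constant in the exponent. That constant lies between the small $c$ of Theorem 5.2 and $2$, and finding its value is open. The gain over $1+1/\epsilon$ is asymptotic, and we make no claim for moderate $\epsilon$. It would also be interesting to base the lower bound on $\mathrm P\ne\mathrm{NP}$ alone.

# Supplementary Material

## A Proofs of Section 4

Let $D_vf(x)=f(x+e_v)-f(x)$, where $e_v$ is a single particle at $v$. Write $\mathbb E_t$ for expectation under $\Pi_t$. Let $\varphi(z)=z\ln z$ and $\mathrm{Ent}_t(\psi)=\mathbb E_t\varphi(\psi)-\varphi(\mathbb E_t\psi)$.

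**Lemma A.1 (Wu [16]).** If $\psi$ is bounded above and below by positive constants, then
$$\mathrm{Ent}_t(\psi)\le ta\sum_v\mathbb E_t\big[\varphi(\psi+D_v\psi)-\varphi(\psi)-\varphi'(\psi)D_v\psi\big].$$

The NO case is used only through the next lemma.

**Lemma A.2.** In the NO case, if $h:V\to[-1,1]$ satisfies $a\sum_vh(v)^2\le B$, then
$$a\sum_v|Gh(v)|^3\le2B\sqrt{2B/M}+2/M.$$

*Proof.* Every $W\subseteq V$ with $a|W|\le M$ satisfies
$$a\sum_{v,v'\in W}G(v,v')\le1/M.\tag{1}$$
This is trivial if $a|W|<1/M$. Otherwise the left side is at most $\eta M=1/M$.

Since $|Gh|\le G|h|$, we may assume $h\ge0$. Put $\zeta=\sqrt{2B/M}$, $Y=\{Gh\ge2\zeta\}$ and $W=Y\cup\{h\ge\zeta\}$. As $G$ contracts the Euclidean norm, $a\sum_v Gh(v)^2\le B$, and so $a|W|\le2B/\zeta^2=M$.

For $v\in Y$ we have $Gh(v)\le\zeta+\sum_{v'\in W}G(v,v')$, and therefore $Gh(v)\le2\sum_{v'\in W}G(v,v')$. By (1) and $Gh\le1$, the vertices of $Y$ contribute at most $2/M$. The other vertices contribute at most $2\zeta B$. ∎

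### A.1 Proof of Lemma 4.1

Replacing $f$ by $\xi+(1-\xi)f$ changes $f$ and $J_{w,w'}f$ by at most $\xi$ pointwise. For a small enough constant $\xi>0$, each of the two norms then changes by at most $\gamma/4$. So it suffices to prove the lemma with error $\gamma/2$ for functions with $\xi\le f\le1$.

For $t\in[w,w')$ define
$$f_t=J_{t,w'}f,\qquad r=r(t)=1+(p-1)\frac{w'}t,\qquad\mathcal N(t)=\|f_t\|_{r,t}.$$
Then $r$ lies between $p$ and $q$, and $\mathcal N(w)=\|J_{w,w'}f\|_{q,w}$.

**Step 1: the increments have small third moments.** Fix $y$. Let $y'$ be the result of moving the particles of $y$, and let $Z\sim\Pi_{w'-t}$ be independent of it. Put $h(v)=\mathbb E\,D_vf(y'+Z)\in[-1,1]$. An extra particle at $v$ also takes a step of $G$, so $D_vf_t(y)=Gh(v)$.

Let $a'=(w'-t)a$. The Poisson identity $\mathbb E[Z_v\psi(Z)]=a'\,\mathbb E\psi(Z+e_v)$ gives
$$\sqrt{a'}\,h(v)=\mathbb E\Big[f(y'+Z)\,\frac{Z_v-a'}{\sqrt{a'}}\Big].$$
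The variables $(Z_v-a')/\sqrt{a'}$ are orthonormal, so Bessel's inequality gives $a'\sum_vh(v)^2\le1$. Thus Lemma A.2 applies, for every $y$, with $B=1/(w'-t)$. Consequently, for any fixed $t_1<w'$, the quantity
$$K(t)=a\sum_v\mathbb E_t|D_vf_t|^3$$
tends to $0$ as $M\to\infty$, uniformly in $t\le t_1$, in $f$ and in the instance.

**Step 2: the norm is nearly monotone.** For bounded $\psi$ we have $\frac{d}{dt}\mathbb E_t\psi=a\sum_v\mathbb E_tD_v\psi$. Applying this to $Z$, and using that $G$ is doubly stochastic,
$$\partial_tf_t(y)=-a\sum_vh(v)=-a\sum_vD_vf_t(y).$$
Let $I=a\sum_v\mathbb E_t[f_t^{r-2}(D_vf_t)^2]$. The implicit constants below depend only on $\xi$, $p$ and $q$. With the exponent $r$ held fixed, Taylor's theorem on $[\xi,1]$ gives
$$\frac d{dt}\mathbb E_tf_t^r=a\sum_v\mathbb E_t\big[D_v(f_t^r)-rf_t^{r-1}D_vf_t\big]=\frac{r(r-1)}2I+O(K).$$
Likewise, Lemma A.1 and Taylor's theorem give
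$$\frac1t\,\mathrm{Ent}_t(f_t^r)\le\frac{r^2}2I+O(K).$$
Now let the exponent vary, with $r'(t)=-(r-1)/t$. We obtain
$$(\mathbb E_tf_t^r)\,\frac d{dt}\ln\mathcal N(t)=(r-1)\Big(\frac I2-\frac{\mathrm{Ent}_t(f_t^r)}{tr^2}\Big)+O(K).$$
The large bracket is at least $-O(K)$, and $\mathbb E_tf_t^r\ge\xi^r$. Hence $(\ln\mathcal N)'\ge-O(K)$ if $p>1$, and $(\ln\mathcal N)'\le O(K)$ if $p<1$.

**Step 3: the endpoint.** By Jensen's inequality, $\mathcal N(t_1)\le\|f\|_{r(t_1),w'}$ if $p>1$, and the reverse holds if $p<1$. As $t_1\to w'$, the right side tends to $\|f\|_{p,w'}$, uniformly over functions with values in $[\xi,1]$. Fix $t_1$ so that this error is at most $\gamma/4$. Then integrate Step 2 over $[w,t_1]$. By Step 1, the resulting error is at most $\gamma/4$ once $M$ is large enough. ∎

### A.2 Proof of Theorem 4.2

Put
$$p=1+e^{-u/2},\qquad q=1+e^{u/2},\qquad\omega=\frac1p-\frac1q=\tanh\frac u4,\qquad\gamma=\frac\epsilon{6\ell+4}.$$
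Then $w_{i-1}(q-1)=w_i(p-1)$. Choose $M$ so that Lemma 4.1 holds for all $\ell$ growth steps and $\eta\le1/(4\ell)$. Let $\delta$ be given by SSEH.

**The finite instance.** The number of particles in $X_i$ is Poisson with constant mean $w_{|i|}/\delta$. Choose a constant $R$ such that, with probability at least $1-\gamma$, no $X_i$ has more than $R$ particles. There are at most $(|V|+1)^R$ configurations with at most $R$ particles. Let $N=10(|V|+1)^R$.

For each layer $i$ and each such configuration $x$, create $N_{i,x}$ states, called its copies, where
$$0\le N_{i,x}-N\,\Pi_{w_{|i|}}(x)/w_{|i|}\le2.$$
Add an initial state $s_0$ and an absorbing state $z$, and let $H=2\ell+1$.

With probability $p_0=\rho/(1-3\epsilon)$ the chain *enters the layers*: it follows $X_{-\ell},\dots,X_\ell$ and picks a uniformly random copy at each step. Otherwise it moves to $z$. Transitions to configurations with more than $R$ particles are redirected to $z$.

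Round the transition probabilities to rationals so that the law of the trajectory, given that it enters the layers, changes by at most $\gamma$ in total variation. The construction takes polynomial time. Truncation and rounding together change each conditional probability below by at most $2\gamma$.

**YES case.** Let $F$ consist of $s_0$, $z$, and all copies of configurations with a particle in $S$. Under $\Pi_w$ these configurations have probability $1-e^{-w}\le w$. Hence
$$|F|\le2+(2\ell+1)\cdot1.2N\le3\ell N.$$

Consider a walk started uniformly in $S$ and killed on leaving $S$. Since $G$ is doubly stochastic, it always has mass at most $1/|S|$ on each vertex. It therefore loses mass at most $\eta$ per step.

So a particle of $X_0$ in $S$ stays in $S$ in both directions with probability at least $1-2\ell\eta\ge1/2$. The number of particles that do so is Poisson with mean at least $4\epsilon$. Given that it enters the layers, the trajectory thus stays in $F$ with probability at least $1-e^{-4\epsilon}-2\gamma\ge3\epsilon$. Hence $\Delta(F)\le\rho$ and $k^*\le3\ell N$.

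**NO case.** Let $F$ be any set with $|F|\le2\ell N/w_\ell$, and let $F_i$ be its part in layer $i$. Let $f_i(x)$ be the fraction of the copies of $x$ in layer $i$ that belong to $F$, with $f_i(x)=0$ if $x$ has no copies. Then $m_i:=\mathbb Ef_i(X_i)\le w_{|i|}|F_i|/N$. By the AM–GM inequality,
$$\prod_{i\ne0}m_i\le\prod_{i\ne0}\frac{w_{|i|}}{w_\ell}=e^{-u\ell(\ell-1)}.\tag{2}$$

Define $\psi_\ell=1$ and $\psi_{i-1}=J_{w_{i-1},w_i}(f_i\psi_i)$, so that $\psi_0(X_0)=\mathbb E[\prod_{i\ge1}f_i(X_i)\mid X_0]$. Lemma 4.1 and Hölder's inequality give
$$\|\psi_{i-1}\|_{q,w_{i-1}}\le\|f_i\psi_i\|_{p,w_i}+\gamma\le m_i^\omega\,\|\psi_i\|_{q,w_i}+\gamma,$$
where we used $f_i^{1/\omega}\le f_i$. Since $q\ge2$, it follows that $\|\psi_0\|_{2,w_0}\le\prod_{i\ge1}m_i^\omega+\ell\gamma$. The same argument applies to the negative layers. The two halves are independent given $X_0$, so Cauchy–Schwarz and (2) yield
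$$\mathbb E\prod_if_i(X_i)\le e^{-\omega u\ell(\ell-1)}+3\ell\gamma.$$
Using $\tanh x\ge x-x^3/3$, $\ell\ge d^2$ and $u\le1/d$, we get
$$\omega u\ell(\ell-1)\ge\frac{d^2}4\Big(1-\frac{u^2}{48}\Big)\Big(1-\frac1\ell\Big)\ge\frac{d^2-2}4\ge L.$$
Given that it enters the layers, the trajectory therefore stays in $F$ with probability at most $\epsilon+(3\ell+2)\gamma\le2\epsilon$. Hence
$$\Delta(F)\ge\rho\,\frac{1-2\epsilon}{1-3\epsilon}>(1+\epsilon)\rho.$$

The ratio between the two size bounds is
$$\frac{2}{3w_\ell}=\frac{e^{-2\sqrt L}}{12e\,\epsilon}>\frac{e^{-2\sqrt L}}{33\epsilon}.$$
So the size of an approximation with the stated factors distinguishes the two cases. ∎

### A.3 Proof of Theorem 4.3

Since $\beta\epsilon/(1+\epsilon)<1$, we can choose $w<w'$, both slightly above $\ln(1+\epsilon)$, and then $\zeta>0$, such that $e^{-w}+\zeta$ is rational and
$$(1+\epsilon)(e^{-w}+\zeta)<1-3\zeta,\qquad\beta(1-e^{-w'}+\zeta)\le1-\zeta,\qquad e^{-w}\ge\rho.$$
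Put $\gamma=\frac12\zeta^{w'/(w'-w)}$. Choose $q\in(0,1)$ with $\gamma^q\ge1-\zeta/2$, and let $p=1-(1-q)w/w'$. Choose $H$ with $(1-2^{-1/q})^H\le\zeta$. Finally, take $M$ large.

The MDP has states $s_0$ and $z$, and about $N\,\Pi_{w'}(x)$ copies of each configuration $x$. Each configuration $y$ is an action. From any state, it leads to a random copy of the outcome of a growth step from $y$, from intensity $w$ to $w'$.

With probability $p_0=\rho/(e^{-w}+\zeta)$, the mixed policy draws $y\sim\Pi_w$ and always plays $y$. Otherwise it always plays an extra action that leads to $z$. Truncate and round as in Appendix A.2, with total error at most $\zeta/2$, and take $N=\lceil4(|V|+1)^R/\zeta\rceil$.

**YES case.** Take $s_0$, $z$ and the copies of configurations with a particle in $S$. This set has at most $(1-e^{-w'}+\zeta)N$ states. A particle of $y$ in $S$ stays in $S$ in all $H$ growth steps with probability at least $1-H\eta$. So the escape probability is at most $p_0(e^{-w(1-H\eta)}+\zeta/2)$, which is at most $\rho$ for large $M$. Hence $\beta k^*\le(1-\zeta)N$.

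**NO case.** Let $|F|\le(1-\zeta)N$, and let $f(x)$ be the fraction of the copies of $x$ that lie outside $F$, with $f(x)=1$ if $x$ has no copies. Then $\mathbb E_{w'}f\ge\zeta$, and so $\|f\|_{p,w'}\ge\zeta^{1/p}\ge2\gamma$.

Lemma 4.1 gives $\mathbb E_w(J_{w,w'}f)^q\ge\gamma^q\ge1-\zeta/2$. By Markov's inequality, $J_{w,w'}f(y)\ge2^{-1/q}$ with probability at least $1-\zeta$. Given such a $y$, the $H$ steps are independent, and all of them land in $F$ with probability at most $\zeta$. Thus $\Delta(F)\ge p_0(1-3\zeta)>(1+\epsilon)\rho$. ∎

## B Proofs of Section 5

We use three standard facts about a standard Gaussian vector $g$ [14].

- **Concentration.** If $f$ is $\lambda$-Lipschitz, then $\Pr[f(g)\ge\mathbb Ef(g)+t]\le e^{-t^2/(2\lambda^2)}$ for $t\ge0$.
- **Dudley's inequality.** If a finite set $W$ of unit vectors can be covered by $N(r)$ balls of radius $r$ for each $r>0$, then $\mathbb E\max_{z\in W}|\langle g,z\rangle|=O\big(1+\int_0^2\sqrt{\ln N(r)}\,dr\big)$.
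- **Slepian's inequality.** For a centered Gaussian vector with fixed variances, the probability that all coordinates are at least $\theta$ does not decrease when the covariances increase.

As is customary, we treat the SDP as solved exactly and the Gaussians as sampled exactly. Polynomially many bits suffice. Indeed, one can meet the linear constraints exactly with a matrix that becomes positive semidefinite after an exponentially small increase of its diagonal. The covering bounds below are trivial at radii under $\sqrt{\nu/H}$, so this perturbation affects only constants.

### B.1 Proof of Theorem 5.1

We assume $T\ge1$ and $\mu\le1$, which hold for small $\epsilon$. The constants $C_0,C_1,C_2$ below are absolute and do not depend on $c$. Put $\Lambda=\mu/\nu=64e^{2T}$, and write $\hat z=z/\|z\|$.

Call a state *light* if it lies outside $A$, so that $\bot$ is light and $s_0$ is not. A node is light if its state is light. For $x=(s,t)$, constraint (S1) with $y=x$ gives $\|b_x\|\le\|v_s\|$. Hence, for every light node $x$ and every node $y$,
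$$\|b_x\|^2\le\mu,\qquad\langle b_x,b_y\rangle\le\sqrt\mu\,\|b_x\|\le\mu,\qquad\langle v_{s_0},b_y\rangle\le1.\tag{3}$$
Let $x_t=(s_t,t)$ be the node visited at time $t$. By (S2), $\langle b_y,b_{x_t}\rangle$ is a submartingale for every fixed $y$ and every starting node.

If Step 2 of the algorithm returns $A$, we are done, since $|A|\le k/\mu$ by (S5). So assume $\Delta(A)>(1+\epsilon)\rho$.

**Lemma B.1.** We have $(1-\mu)\Delta(A)\le\rho$. Moreover, given that the trajectory escapes $A$, its first light node $x$ satisfies $\|b_x\|\ge2\sqrt\nu$ with probability at least $e^{-T}/4$.

*Proof.* Stop $\langle v_{s_0},b_{x_t}\rangle$ at the first light node, or at time $H$ if there is none. By (S4) and (3),
$$1-\rho\le1-\Delta(A)+\Delta(A)\,\mathbb E\big[\sqrt\mu\,\|b_x\|\ \big|\ \tau\not\subseteq A\big].$$
The variable $\sqrt\mu\,\|b_x\|$ is at most $\mu$, which gives the first claim. Its conditional mean is at least $1-\rho/\Delta(A)\ge\epsilon/2$. So it is at least $\epsilon/4$ with conditional probability at least $\epsilon/(4\mu)=e^{-T}/4$. Finally, $\epsilon/(4\sqrt\mu)=2\sqrt\nu$. ∎

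**Lemma B.2.** Start the chain at a light node $x$, and fix $r>0$. Let $\sigma$ be the first time it visits a light node with $\|b_{x_\sigma}-b_x\|>r$, and let $\sigma=\infty$ if there is none. Define $\Psi=\|b_{x_\sigma}\|^2$ if $\sigma<\infty$, and $\Psi=2\mu$ otherwise. Then
$$\mathbb E\Psi\ge\|b_x\|^2+r^2\Pr[\sigma<\infty].$$

*Proof.* We have the pointwise bound
$$2\langle b_x,b_{x_{\sigma\wedge H}}\rangle\le\|b_x\|^2+\Psi-r^2\,\mathbb I[\sigma<\infty].$$
If $\sigma<\infty$, it follows by expanding $\|b_{x_\sigma}-b_x\|^2>r^2$. Otherwise it follows from (3). By optional stopping, the left side has expectation at least $2\|b_x\|^2$. ∎

Call a finite set of vectors *thin* if its vectors have norm at least $\sqrt\nu$ and, for every integer $j\ge0$, it can be split into at most $\Lambda^38^j$ parts of diameter at most $2^{1-j}\sqrt\nu$. For vectors of norm at least $\sqrt\nu$ we have $\|\hat z-\hat z'\|\le\|z-z'\|/\sqrt\nu$. Since $\ln\Lambda=O(T)$, Dudley's inequality gives a constant $C_0$ such that every nonempty thin set $W$ satisfies
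$$\mathbb E\max_{z\in W}|\langle g,\hat z\rangle|\le C_0\sqrt T=\kappa.\tag{4}$$

Next we split trajectories into phases. A *phase* starts at a light node $x$ with $\|b_x\|\ge2\sqrt\nu$. Define $\sigma$ and $\Psi$ as in Lemma B.2 with $r=\|b_x\|/2$. The phase consists of $x$ and the subsequent light nodes visited before time $\sigma$. It is *good* if $\Psi\ge\frac{17}{16}\|b_x\|^2$ and its vectors form a thin set. If it is good and $\sigma<\infty$, the next phase starts at $x_\sigma$.

**Lemma B.3.** From any such starting node, the phase is good with probability at least $\Lambda^{-2}$.

*Proof.* We first show that $\Psi\ge\frac{17}{16}\|b_x\|^2$ with probability at least $1/(8\Lambda)$. This is clear if $\Pr[\sigma=\infty]\ge1/2$. Otherwise Lemma B.2 gives $\mathbb E\Psi\ge\frac98\|b_x\|^2$. As $\Psi\le2\mu$, the probability is then at least $\|b_x\|^2/(32\mu)\ge1/(8\Lambda)$.

All vectors of the phase have norm at least $\|b_x\|/2\ge\sqrt\nu$. To cover them, apply Lemma B.2 repeatedly with radius $r_j=2^{-j}\sqrt\nu$, starting from $x$ and restarting at each finite stopping time. After an infinite stopping time, keep $\Psi$ at $2\mu$. The values of $\Psi$ lie in $[0,2\mu]$, so summing the inequalities shows that the expected number of restarts is at most $2\mu/r_j^2$.

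The balls of radius $r_j$ around $b_x$ and the restart vectors cover the vectors of all light nodes visited. Their expected number is at most $3\Lambda4^j$. By Markov's inequality, the phase fails to be thin with probability at most
$$\sum_{j\ge0}\frac{3\Lambda4^j}{\Lambda^38^j}=\frac6{\Lambda^2}.$$
Since $\Lambda\ge64$, we have $1/(8\Lambda)-6/\Lambda^2\ge\Lambda^{-2}$. ∎

Let $Q(g)=\Pr_\tau[\tau\subseteq F_g\mid\tau\not\subseteq A]$, so that $\Delta(F_g)=(1-Q(g))\Delta(A)$.

**Lemma B.4.** $\mathbb E\,Q(g)\ge e^{-C_2T^2}$.

*Proof.* Call an escaping trajectory *good* if its first light node starts a phase and all its phases are good. The squared norms at the starts of its phases lie in $[4\nu,\mu]$ and grow by a factor of at least $17/16$ each time. So there are at most $m=17\ln\Lambda$ phases, and they contain all its light nodes. By Lemmas B.1 and B.3 and the strong Markov property, an escaping trajectory is good with probability at least $\frac14e^{-T}\Lambda^{-2m}$.

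Fix a good trajectory and one of its phases, with starting node $x$ and vector set $W$. Each $z\in W$ has $\|z-b_x\|\le\|b_x\|/2$, so $\langle\hat b_x,\hat z\rangle\ge1/3$. Write $g=g_0\hat b_x+g^\perp$ with $g^\perp$ orthogonal to $b_x$.

By Jensen's inequality, (4) also holds with $g^\perp$ in place of $g$. Hence $\max_{z\in W}|\langle g^\perp,\hat z\rangle|\le2\kappa$ with probability at least $1/2$. Independently, $g_0\ge3(\theta+2\kappa)$ with probability $e^{-O(T)}$. Therefore
$$\Pr_g\big[\langle g,\hat z\rangle\ge\theta\text{ for all }z\in W\big]\ge e^{-C_1T}.$$

By (S1), all inner products are nonnegative. Slepian's inequality lets us compare with an independent copy of $g$ for each phase. It shows that these events hold for all phases together with probability at least $e^{-C_1Tm}$. In that case the trajectory lies in $F_g$. Since $m$ and $\ln\Lambda$ are $O(T)$,
$$\mathbb E\,Q(g)\ge\tfrac14e^{-T}\Lambda^{-2m}e^{-C_1Tm}\ge e^{-C_2T^2}.\qquad∎$$

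**Lemma B.5.** $\Pr\big[|F_g|>e^{-T}(n+2k/\epsilon)\big]\le\exp\big(-e^{-3T}/(128\epsilon)\big)$.

*Proof.* For a light state $s$, let $W_s$ be the set of vectors $b_{(s,t)}$ of squared norm at least $\nu$. We ignore states for which $W_s$ is empty. For $t<t'$, (S3) gives $\langle b_{(s,t)},b_{(s,t')}\rangle\ge\|b_{(s,t)}\|^2$, and so
$$\|b_{(s,t')}-b_{(s,t)}\|^2\le\|b_{(s,t')}\|^2-\|b_{(s,t)}\|^2.$$
Grouping by squared norm thus splits $W_s$ into at most $1+\mu/r^2$ parts of diameter at most $r$, for any $r>0$. Hence $W_s$ is thin.

Define
$$Y_s(g)=\max_{z\in W_s}\langle g,\hat z\rangle,\qquad Z(g)=\sum_s\big(Y_s(g)-\theta+1\big)_+.$$
Then $|F_g|\le k/\mu+Z(g)$. Each $Y_s$ is $1$-Lipschitz and has mean at most $\kappa$, so concentration gives
$$\mathbb EZ\le n\int_{\sqrt{2T}}^\infty e^{-t^2/2}\,dt\le ne^{-T}.$$

The function $Z$ is a maximum of affine functions. Each has gradient $\sum_{s\in S'}\hat z_s$, for some set $S'$ of states and some $z_s\in W_s$. By (S1) and (S3), $0\le\langle z_s,z_{s'}\rangle\le\langle v_s,v_{s'}\rangle$. So by (S5) the squared norm of each gradient is at most $k^2/\nu$. Concentration now gives
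$$\Pr[Z>ne^{-T}+k/\mu]\le e^{-\nu/(2\mu^2)},$$
which is the claimed bound. ∎

To finish, set $c=1/\sqrt{2C_2}$, so that $\mathbb E\,Q(g)\ge\sqrt\epsilon$. Choose $\epsilon_0$ so that, for all $\epsilon\le\epsilon_0$, we have $T\ge1$, and both $\mu$ and the bound of Lemma B.5 are at most $\sqrt\epsilon/4$. Since $Q\le1$,
$$\Pr[Q(g)\ge\mu]\ge\sqrt\epsilon-\mu\ge\tfrac34\sqrt\epsilon.$$
On this event, Lemma B.1 gives $\Delta(F_g)\le(1-\mu)\Delta(A)\le\rho$. Thus each repetition passes both tests with probability at least $\sqrt\epsilon/2$. All repetitions fail with probability at most $e^{-5}<0.01$. ∎

### B.2 Proof of Theorem 5.2

It suffices to achieve escape factor $1+7\epsilon$ for $\epsilon\le\min(\epsilon_0,1/2)$, since rescaling $\epsilon$ changes only $C$. If $(1+7\epsilon)\rho\ge1$, return the empty set. Otherwise, suppose first that we are given $k\ge k^*$.

**Learning the chain.** Build $U$ by Lemma 3.1 and let $n=|U|$. Send each trajectory to $\bot$ from the moment it leaves $U$. This does not change $\Delta(F)$ for $F\subseteq U$.

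Put $\xi=\epsilon\rho$, and call a state *frequent* if the modified chain visits it before time $H$ with probability at least $\xi/(2n)$. From each fresh trajectory, record the transition that follows the first such visit to each state $s$. These transitions are independent samples from the row of $s$. So $\mathrm{poly}(n,H,1/\xi)$ trajectories estimate all frequent rows to within $\xi/(2H)$ in total variation, with probability at least $0.9$. Rows with no samples are set arbitrarily.

Couple the true and estimated chains step by step. The true chain meets an infrequent state before time $H$ with probability at most $\xi/2$. The coupling breaks at a frequent state with probability at most $\xi/2$. So the escape probabilities of the two chains differ by at most $\epsilon\rho$ on every subset of $U$.

**Pruning.** In the estimated chain, $F^*\cap U$ is $(1+2\epsilon)\rho$-safe. Run Algorithm 1 with this safety parameter. With overall probability more than $1/2$, we obtain a set $F$ with
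$$\Delta(F)\le(1+\epsilon)(1+2\epsilon)\rho+\epsilon\rho\le(1+5\epsilon)\rho,\qquad|F|\le113\,ke^{-T}/\epsilon.$$

**Unknown $k^*$.** Try $k=1,2,4,\dots$, with eight independent attempts for each value. Abandon an attempt if $|U|>111k/\epsilon$, if the SDP is infeasible, or if Algorithm 1 returns nothing.

Estimate the escape probability of each candidate to within $\epsilon\rho$ on fresh trajectories. By Hoeffding's inequality, we can make the failure probabilities of these estimates decrease geometrically and sum to at most $0.005$. Return the first candidate whose estimate is at most $(1+6\epsilon)\rho$.

With probability at least $1-0.005-2^{-8}>0.99$, the search stops at some $k<2k^*$ and returns a $(1+7\epsilon)\rho$-safe set. Its size is at most $226\,k^*e^{-T}/\epsilon$. Every step up to that point uses $\mathrm{poly}(k^*,H,1/\rho,1/\epsilon)$ samples and time. ∎
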